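# ON THE TRADE-OFF BETWEEN VALUES AND LINKS IN NETWORKS WITH HIDDEN VARIABLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks how the links among the hidden variables of a binary constraint network affect the number of values these variables need. We consider Boolean relations, polynomially many hidden variables having a fixed number $k\ge3$ of values, and unrestricted links to the visible variables. For every minor-closed class of graphs on the hidden variables that contains all paths, we determine the expressive power up to constant-depth reductions. It is one of the nonuniform classes $AC^0$, $AC^0[2]$, $AC^0[6]$, $NC^1$ and $NP/poly$, and seven families of graphs decide which. The other minor-closed classes fail to express some relations at any size.

On a path exactly two values are lost: $k$ values have the power of the symmetric group on $k-2$ points. If $AC^0[6]\ne NC^1$, the number of values needed to express all polynomial-size formulas, when finite, is always 3, 5 or 7.

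Topic: Constraint networks.
Subtopic: expressive power.

## 1. Introduction

Hidden variables allow pairwise constraints to express relations that are not themselves pairwise. Dechter [6] showed that hidden variables with two values contribute nothing, while three values are enough for every relation. She then studied how the number of hidden variables trades against the number of their values. A third resource, the links among the hidden variables, was left to the designer's choice.

We address the following question. If the hidden variables must be wired in a prescribed way, for instance as a path, a tree or a ladder, which relations still have small networks, and how many values do they require?

A **binary network** consists of variables with finite domains, together with constraints that each list the allowed value pairs of two variables. Its variables are divided into **visible** ones $X_1,\dots,X_n$, which here are Boolean, and **hidden** ones. The **hidden graph** has the hidden variables as vertices and an edge for each constraint between two of them. We restrict this graph only, so a visible variable may be linked to any number of other variables.

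Earlier structural results on expressiveness restrict the graph of the whole encoding, visible variables included, and obtain lower bounds from communication complexity; see Mengel and Wallon [10]. Such arguments do not apply when every hidden variable sees the whole input. Chen and Müller [5] classify constraint graphs by treedepth, pathwidth and treewidth. In their setting the domains are unbounded, so thresholds on the number of values do not arise.

The closest results are those of Barrington [1] and of Barrington and Thérien [2] on programs of bounded width. They imply that a path with enough values expresses all of $NC^1$, and that a path with at most four values can be evaluated in constant depth with modular gates. We show that the latter bound holds up to six values. We also show that three values on a path cannot count modulo 2 at polynomial size, and that four cannot count modulo 3. We then determine the corresponding thresholds for every minor-closed class of hidden graphs. To our knowledge this question has not been considered before.

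Section 2 gives definitions and states the classification. Section 3 treats paths, and section 4 extends the upper bounds to general graphs. Section 5 gives matching decomposition schemes. Examples follow in section 6 and conclusions in section 7.

## 2. Definitions and preliminaries

Throughout, $k\ge3$ is fixed and $[k]=\{1,\dots,k\}$. Graphs are finite and simple. An **architecture** is a class $\mathcal G$ of graphs closed under minors, that is, under deleting vertices, deleting edges and contracting edges.

**Definition:** A **$k$-valued decomposition over $\mathcal G$** of a relation $\rho\subseteq\{0,1\}^n$ is a binary network whose hidden variables have at most $k$ values each, whose hidden graph is in $\mathcal G$, and whose solutions, projected on $X_1,\dots,X_n$, form $\rho$. We write $N_k(\mathcal G)$ for the class of families $(\rho_n)$ having such decompositions with $n^{O(1)}$ hidden variables.

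The unit relation $U_n$ consists of the tuples with exactly one 1. The family $MOD_q$ consists of the tuples whose number of 1's is divisible by $q$.

All complexity classes are nonuniform. $AC^0$ is defined by circuits of constant depth and polynomial size, with NOT gates and unbounded AND and OR gates. $AC^0[2]$ also allows $MOD_2$ gates, and $AC^0[6]$ allows both $MOD_2$ and $MOD_3$ gates. $NC^1$ is defined by formulas of polynomial size, and $NP/poly$ by nondeterministic circuits of polynomial size.

We need three small graphs with terminals $u,v$:

- the **triangle**, with edges $uv,\ uz,\ zv$;
- the **square**, with edges $uz,\ zv,\ uz',\ z'v$;
- the **kite**, with edges $uv,\ uw,\ wv,\ wz,\ zv$.

A **chain** of one of these graphs is a sequence of copies in which the $v$ of each copy is identified with the $u$ of the next. A **ladder** is a $2\times m$ grid. The **level** of an architecture is the highest row of the following table whose condition it meets, or 0 if it meets none.

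| Level | $\mathcal G$ contains | $k=3$ | $k=4$ | $k=5,6$ | $k\ge7$ |
|---|---|---|---|---|---|
| 1 | all paths | $AC^0$ | $AC^0[2]$ | $AC^0[6]$ | $NC^1$ |
| 2 | all triangle chains | $AC^0[2]$ | $AC^0[6]$ | $NC^1$ | $NC^1$ |
| 3 | all square chains, or all kite chains | $AC^0[6]$ | $AC^0[6]$ | $NC^1$ | $NC^1$ |
| 4 | all ladders, or all trees | $NC^1$ | $NC^1$ | $NC^1$ | $NC^1$ |
| 5 | all planar graphs | $NP/poly$ | $NP/poly$ | $NP/poly$ | $NP/poly$ |

Since $\mathcal G$ is closed under minors, each condition implies the first, and the third implies the second.

**Theorem 1:** Fix $k\ge3$ and an architecture $\mathcal G$. If $\mathcal G$ has level 0, then for all large $n$ the relation $U_n$ has no $k$-valued decomposition over $\mathcal G$. Otherwise every Boolean relation has one, and $N_k(\mathcal G)$ is contained in the class shown in the table. Moreover:

- if the entry is $AC^0[2]$, then $N_k(\mathcal G)$ contains $MOD_2$;
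- if the entry is $AC^0[6]$, then $N_k(\mathcal G)$ contains $MOD_2$ and $MOD_3$;
- if the entry is $NC^1$ or $NP/poly$, then $N_k(\mathcal G)$ equals it.

Thus an entry $AC^0$, $AC^0[2]$ or $AC^0[6]$ is exactly the closure of $N_k(\mathcal G)$ under constant-depth reductions. The proof occupies sections 3 to 5 and uses the following published results.

**(F1)** [1] Every family in $NC^1$ has programs of polynomial length over the alternating group $A_5$. An instruction $(i,g_0,g_1)$ yields $g_{x_i}$. The product of the yields is a fixed 5-cycle on accepted inputs, and the identity on the others.

**(F2)** [1, 2] Products in the solvable group $S_4$, and hence in $S_3$, are computable in $AC^0[6]$.

**(F3)** [11, 12] An architecture omitting some tree has bounded pathwidth. One omitting some planar graph has bounded treewidth.

**(F4)** [4, Proposition 3.2 and Section 4] *Bridge-depth* is a minor-monotone integer parameter. It is 0 on the empty graph and is the maximum of its values on the components. Every nonempty connected graph contains a tree of bridges, possibly a single vertex, whose deletion lowers the bridge-depth. The bridge-depth is bounded by a function of the length of the longest *necklace*, which is a sequence of disjoint connected vertex sets with at least two edges between consecutive sets.

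**(F5)** [8, Theorem 1] Let $td_2(G)$ be the least number of colors in a vertex coloring of $G$ such that every connected subgraph without a cutvertex has a color occurring exactly once in it. An architecture omitting some ladder has bounded $td_2$.

The visible variables influence the hidden ones only by deleting values. Accordingly, fix a graph $G$ and a relation on $[k]$ for each edge. The associated **test** takes as input a set $D_v\subseteq[k]$ for each vertex. It reports whether some choice of values from these sets satisfies all the edge relations.

In a decomposition, each bit of each $D_v$ is a constant or a conjunction of visible literals, and the constraints among visible variables form a 2-CNF. A circuit for the test therefore yields a circuit for the relation, with constant extra depth and polynomial extra size.

An **$s$-circuit** has AND, OR and NOT gates, and gates that multiply a sequence of permutations in $S_s$. A class of graphs is **$s$-easy** if all tests on its members have $s$-circuits of constant depth and of size polynomial in the number of vertices, with bounds depending only on the class and on $k$. For $s=1$ and $s=2$ this gives $AC^0$ and $AC^0[2]$ circuits. For $s=3,4$ it gives $AC^0[6]$ circuits, by (F2).

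## 3. Using a path of hidden variables

To carry several pieces of information along a path, one must keep them on separate tracks. We first show that with at most one spare value the input cannot make the tracks change places.

Let $R_{c+1},\dots,R_d$ be relations on $[k]$, and let $O$ be a set. A **track system** is a sequence of injections $\lambda_j:O\to[k]$, $c\le j\le d$, such that for $c\le j<d$,

$$(\lambda_j(p),\lambda_{j+1}(q))\in R_{j+1}\iff p=q. \tag{1}$$

Two track systems $\lambda,\lambda'$ are **aligned at $j$** if $\lambda_j(p)\ne\lambda'_j(q)$ whenever $p\ne q$.

**Lemma 1:** Let $|O|\ge k-1$, and let $\lambda,\lambda'$ be track systems for the same relations, aligned at $c$. Then at every $j$ they are aligned, and $\lambda_j(p)=\lambda'_j(p)$ for all but at most one $p$.

**Proof:** Suppose they are aligned at $j$. The sets $\{\lambda_j(p),\lambda'_j(p)\}$ are at least $k-1$ disjoint nonempty subsets of $[k]$, so at most one of them has two elements.

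Now suppose that $\lambda_{j+1}(p)=\lambda'_{j+1}(q)$ with $p\ne q$. The systems coincide at $j$ on $p$ or on $q$, and by symmetry we may assume that they do so on $p$. Then
$$(\lambda'_j(p),\lambda'_{j+1}(q))=(\lambda_j(p),\lambda_{j+1}(p))\in R_{j+1},$$
contradicting (1). Hence they are aligned at $j+1$. □

We identify relations on $[k]$ with Boolean matrices. Part (a) of the next theorem is essentially known, and its proof follows the usual induction on the ideals of a finite monoid (cf. [2]). Parts (b) and (c) are the new ones.

**Theorem 2:** Let $\Omega$ be a set of sequences $(M_1,\dots,M_L)$ of $k\times k$ Boolean matrices. In each of the following cases, some $s$-circuit of constant depth and size $L^{O(1)}$ computes $M_1\cdots M_L$ on $\Omega$. The constants depend only on $k$.

(a) $s=k$.

(b) $s=k-1$, and for each $j$ at most one permutation matrix occurs as $M_j$ in $\Omega$.

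(c) $s=k-2$, and there are fixed matrices $R_j$ such that $M_j$ is always obtained from $R_j$ by setting some columns to zero.

**Proof:** For $S\subseteq[k]$, let $SA$ be the union of the rows of $A$ indexed by $S$. Put $\mathrm{Im}\,A=\{SA:S\subseteq[k]\}$ and $r(A)=|\mathrm{Im}\,A|$. Then $\mathrm{Im}\,AB\subseteq\mathrm{Im}\,B$ and $r(AB)\le\min(r(A),r(B))$.

A nonempty member of $\mathrm{Im}\,A$ is *irreducible* if it is not a union of smaller members. Irreducibles are rows of $A$, so there are at most $k$ of them. An *isomorphism* between two images is a bijection preserving unions. It preserves inclusion in both directions, maps irreducibles to irreducibles, and is determined by its action on them. Distinct members of one orbit of the automorphism group are incomparable, since they contain equally many members.

*The stages.* Write $M(a,b)=M_{a+1}\cdots M_b$, with $M(a,a)=I$. The circuit has stages $t=2^k,\dots,1$. For every nonempty interval $(a,b]$, stage $t$ outputs $M(a,b)$ if $r(M(a,b))\ge t$, and flags the interval otherwise. Initially all nonempty intervals are flagged. After stage 1 none is.

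It is enough for stage $t$ to produce candidates $\tilde M(a,b)$ that are correct whenever $r(M(a,b))\ge t$. Indeed, put $\tilde M(a,a)=I$, and accept a candidate when $r(\tilde M(a,b))\ge t$ and
$$\tilde M(a,j)=\tilde M(a,j-1)M_j\qquad\text{for all } a<j\le b.$$
An accepted candidate is correct. If $r(M(a,b))\ge t$, then all prefixes also have $r\ge t$, so the candidate is accepted.

Products with $r>t$ are known from the previous stage. We may thus assume $r(M(a,b))=t$. Call a nonempty subinterval of $(a,b]$ *tight* if its product has $r=t$. The tight subintervals are those flagged by the previous stage, and the products of the others are known. The product of the shortest tight subinterval with a given left end, or a given right end, is also available: it is a known product extended by one matrix.

Let $(a,c]$ be the shortest tight prefix and $(d,b]$ the shortest tight suffix. Put $A=M(a,c)$ and $C=M(d,b)$. The circuit treats the polynomially many possibilities for $(c,d,A,C)$ in parallel. If $d\le c$, then $M(c,b)$ is available and we output $A\,M(c,b)$. Assume therefore that $c<d$.

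For $c\le j\le b$, the family $\Lambda_j=\mathrm{Im}\,M(a,j)$ has $t$ members. Hence, for $j>c$, the surjection $S\mapsto SM_j$ from $\Lambda_{j-1}$ to $\Lambda_j$ is an isomorphism. Comparing cardinalities also gives

$$\Lambda_j=\mathrm{Im}\,M(i,j)\quad\text{whenever $(i,j]$ is tight.} \tag{2}$$

By taking the shortest such interval, the circuit finds every $\Lambda_j$. The rows of $M(a,b)$ are the images of the rows of $A$ under the isomorphism $\varphi:\Lambda_c\to\Lambda_b$ given by $\varphi(S)=SM(c,b)$. It remains to find $\varphi$.

*Case 1: every orbit of $\mathrm{Aut}(\Lambda_c)$ on irreducibles has at most $s$ elements.* Fix in advance an isomorphism for each ordered pair of isomorphic images, choosing the identity when they are equal. This supplies isomorphisms $\theta_j:\Lambda_c\to\Lambda_j$. The automorphism
$$g_j(S)=\theta_j^{-1}\big(\theta_{j-1}(S)M_j\big)$$
of $\Lambda_c$ is a function of boundedly many available bits, and $\varphi=\theta_b\circ g_b\circ\dots\circ g_{c+1}$. One $S_s$ gate for each orbit computes the composition of the $g_j$. This proves (a), where no other case can occur.

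*Case 2: some orbit $O$ of irreducibles has more than $s$ elements.* We show that $\varphi$ is the same for all sequences in $\Omega$ that have $r(M(a,b))=t$ and the given $c,d,A,C$. It can then be built into the circuit.

For $p\in O$ write $p_j=pM(c,j)$. For $c\le j\le d$, say that a value $y\in p_j$ *carries $p$ at $j$* if row $y$ of $M(j,b)$ equals $p_b$. For these $j$ the interval $(j,b]$ is tight, so by (2) all rows of $M(j,b)$ belong to $\Lambda_b$.

The set $p_b$ is irreducible in $\Lambda_b$, and it is the union of the rows of $M(c,b)$ indexed by $p$. Hence some value carries $p$ at $c$. If $y$ carries $p$ at $j<d$, then $p_b$ is the union of the rows of $M(j+1,b)$ indexed by $\{y\}M_{j+1}\subseteq p_{j+1}$. Hence some element of $\{y\}M_{j+1}$ carries $p$ at $j+1$. Choose successive carriers $\lambda_c(p),\dots,\lambda_d(p)$ in this way.

If $\lambda_j(p)\in q_j$ with $q\in O$, then $p_b\subseteq q_b$, so $p\subseteq q$ and $p=q$. Thus

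$$\lambda_j(p)\in q_j\iff p=q. \tag{3}$$

It follows that each $\lambda_j$ is injective, and that $M_{j+1}$ contains $(\lambda_j(q),\lambda_{j+1}(p))$ exactly when $p=q$.

In (b) we have $|O|=k$. Then $M_{c+1},\dots,M_d$ are permutation matrices, and the hypothesis determines them. Together with $C$ they determine $\varphi$.

In (c) we have $|O|\ge k-1$. Column $\lambda_{j+1}(p)$ of $M_{j+1}$ is nonzero, so it equals the same column of $R_{j+1}$. Hence $\lambda$ is a track system for the fixed relations $R_{c+1},\dots,R_d$. Take a second sequence with the same data. Using the same orbit $O$ of $\mathrm{Im}\,A$, it gives a track system $\lambda'$ and an isomorphism $\varphi'$. For $p\ne q$, (3) gives $\lambda_c(p)\notin q$ and $\lambda'_c(q)\in q$, so the systems are aligned at $c$.

By Lemma 1, for all but at most one $p\in O$,
$$\varphi(p)=\{\lambda_d(p)\}C=\{\lambda'_d(p)\}C=\varphi'(p).$$
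Both maps go from $\mathrm{Im}\,A$ onto $\mathrm{Im}\,C$. The automorphism $\varphi^{-1}\circ\varphi'$ preserves $O$ and moves at most one of its elements, so it fixes all of them. There is at most one irreducible outside $O$, which must be fixed as well. Therefore $\varphi=\varphi'$. □

**Corollary 1:** Paths are $(k-2)$-easy.

**Proof:** Let the path be $v_0,\dots,v_L$, with edge relations $R_j$. Obtain $M_j$ from $R_j$ by zeroing the columns outside $D_{v_j}$. The test asks whether $D_{v_0}M_1\cdots M_L\ne\emptyset$, and Theorem 2(c) applies. □

It matters that the constraints are fixed before the circuit is designed. Were they part of the input, a path could multiply arbitrary elements of $S_k$.

## 4. Limits of general architectures

### 4.1 A pruning scheme

A *block* is a maximal connected subgraph without a cutvertex. In particular, every bridge is a block.

**Lemma 2:** Let $\mathcal F$ and $\mathcal H$ be $s$-easy classes, with $\mathcal F$ closed under subgraphs. Then the following classes are $s$-easy:

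(i) graphs whose components are in $\mathcal H$;

(ii) graphs having a vertex whose deletion leaves a member of $\mathcal F$;

(iii) connected graphs $G$ having a connected subgraph $H\in\mathcal H$ that is a single vertex or a union of blocks of $G$, and for which $G-V(H)\in\mathcal F$.

**Proof:** For (i), take a conjunction. For (ii), try in parallel each available value of the extra vertex, deleting the incompatible values of its neighbors.

For (iii), each component of $G-E(H)$ contains exactly one vertex of $H$. It contains at least one since $G$ is connected. If it contained two, some cycle would have edges both inside and outside $H$, although every cycle lies in a single block. For each $v\in V(H)$, use the method of (ii) to find the values in $D_v$ that extend to a solution of its component. Then run the test of $H$ on these reduced sets. □

We also use a standard observation. A connected graph has a path whose deletion lowers the pathwidth, the empty graph having pathwidth $-1$. Indeed, a path from the first nonempty bag of an optimal path decomposition to the last one meets every bag in between. We call such a path a **spine**.

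**Theorem 3:** An architecture that omits some tree and some triangle chain is $(k-2)$-easy.

**Proof:** Forests of bounded pathwidth are $(k-2)$-easy. This follows by induction on the pathwidth from Corollary 1 and Lemma 2, taking a spine as $H$ in each component.

Next, a necklace $W_1,\dots,W_{2t}$ yields a chain of $t$ triangles as a minor. The two edges between $W_{2i-1}$ and $W_{2i}$ lie on a cycle $C_i$ within the union of these sets. Contract each of the two sets onto its part of $C_i$. An edge from the preceding set and an edge to the following set now meet $C_i$ at different vertices. Contract $C_i$ to a triangle keeping these vertices apart, and contract the connecting edges.

By (F3) and (F4), the architecture therefore has bounded pathwidth and bounded bridge-depth. We use induction on the bridge-depth of its members. In each component, take as $H$ the tree of bridges supplied by (F4). These trees have bounded pathwidth, and their deletion lowers the bridge-depth, so Lemma 2 applies. □

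### 4.2 Architectures without long ladders

Consider a block with fixed edge relations and two distinct terminals $u,v$. Given the sets $D_y$ of its vertices, its **matrix** lists the value pairs of $u,v$ that extend to a solution of the block. Call the block **plain** if it is a single edge, or a cycle in which $u$ and $v$ are adjacent.

**Lemma 3:** Let $k=3$. As the sets $D_y$ vary, at most one permutation matrix occurs as the matrix of a plain block.

**Proof:** A permutation matrix requires $D_u=D_v=[3]$, which settles the case of an edge. For a cycle the matrix is $R\cap N$, where $R$ is the fixed relation on $uv$ and $N$ is the matrix of the other path from $u$ to $v$.

Suppose that two inputs give $R\cap N=\pi$ and $R\cap N'=\pi'$ for distinct permutations $\pi,\pi'$. Then $R$ contains both permutations. For each value $a$, choose under the first input a solution of the path leading from $a$ to $\pi(a)$. Do the same for $\pi'$ under the second input.

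Suppose first that $\pi(a)=\pi'(b)$ and $\pi(b)=\pi'(a)$ for some $a\ne b$. Then neither $(a,\pi(b))$ nor $(b,\pi(a))$ is in $N$. So the solutions chosen for $a$ and $b$ never meet, and no allowed pair leads from one to the other. They form a track system, and so do the two solutions for the second input. These systems are aligned at $u$ but not at $v$, contrary to Lemma 1.

Otherwise $\pi$ and $\pi'$ differ by a 3-cycle. Then for all $a\ne b$, one of $(a,\pi(b))$ and $(b,\pi(a))$ belongs to $\pi'$, and hence not to $N$. So the three solutions for the first input never meet, and that input deletes no value on the path. The same holds for the second input. Thus $N=N'$, a contradiction. □

**Lemma 4:** A block that is not plain can be reduced, by deletions and contractions preserving its terminals, to a square, a kite, or a kite with its terminals exchanged.

**Proof:** The block is 2-connected. Delete the edge $uv$ if it is present. If two internally disjoint paths from $u$ to $v$ remain, each has an inner vertex, and we obtain a square.

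Otherwise $uv$ was present, and what remains is a sequence of at least two blocks leading from $u$ to $v$. They are not all edges, since the original block is not plain. Reduce a 2-connected one to a triangle, using a cycle through its two terminals. Reduce another to an edge and contract each of the rest to a point. Restoring $uv$ gives a kite in one of its two directions. □

**Theorem 4:** An architecture that omits some tree and some ladder is $k$-easy. If $k=3$ and the architecture also omits some square chain and some kite chain, then it is 2-easy.

**Proof:** We use induction on the sum of the pathwidth and $td_2$, which is bounded by (F3) and (F5). By Lemma 2(i), it suffices to treat connected members $G$. Take a spine. If it is a single vertex, Lemma 2(ii) applies.

Otherwise the edges of the spine pass through blocks $B_1,\dots,B_L$, entering $B_j$ at $v_{j-1}$ and leaving it at $v_j$. Consecutive blocks share only their common terminal, and other pairs are disjoint. Let $H$ be their union. Since $G-V(H)$ has smaller pathwidth, Lemma 2(iii) leaves only the test of $H$ to be computed.

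In an optimal coloring of $G$ as in (F5), each $B_j$ has a uniquely colored vertex. Deleting that vertex from $B_j$ leaves a graph with smaller $td_2$ than $G$. By induction and Lemma 2(ii), we can therefore compute the matrix $M_j$ of every $B_j$. The test of $H$ asks whether $M_1\cdots M_L\ne0$. Theorem 2(a) now gives the first assertion.

For the second, suppose that the chains of $t$ squares and of $t$ kites are omitted. Then fewer than $3t$ of the $B_j$ are not plain. Otherwise $t$ of them would have the same outcome in Lemma 4, and contracting the other blocks would produce an omitted chain. The plain blocks thus form boundedly many runs. By Lemma 3 and Theorem 2(b), a 2-circuit computes the product along each run. Only boundedly many matrices then remain to be multiplied. □

### 4.3 The two extremes

**Lemma 5:** If $\mathcal G$ omits some planar graph, then $N_k(\mathcal G)\subseteq NC^1$. If $\mathcal G$ omits some path, then for all large $n$ the relation $U_n$ has no $k$-valued decomposition over $\mathcal G$.

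**Proof:** The first assertion is standard. By (F3) the treewidth is bounded. A graph with $h$ vertices and treewidth $w$ has a binary tree decomposition of depth $O(\log h)$ and width at most $3w+2$ [3]. Dynamic programming on it uses tables of constant size, and gives formulas of logarithmic depth.

For the second, the hidden graphs have depth-first search forests with at most $d$ levels, for some constant $d\ge1$. We claim that if a set of value deletions makes a network on such a graph unsolvable, then at most $k^d$ of them already do so. Take the root of an unsolvable component. Each of its values is either deleted or, once assigned, leaves an unsolvable network with at most $d-1$ levels. By induction, at most $k^{d-1}$ deletions account for each value. This proves the claim.

Now suppose that $U_n$ has a decomposition with $n>k^d$. Since $n\ge3$, the zero tuple satisfies the constraints among visible variables, so it must make the hidden part unsolvable. At most $k^d$ deletions are responsible, each caused by a single assignment $X_i=0$. Some tuple of $U_n$ retains all these assignments and is rejected too, a contradiction. □

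## 5. Decomposition schemes

### 5.1 Schemes based on switches

Three values on a path express any clause $\ell_1\vee\dots\vee\ell_m$. Take variables $y_1,\dots,y_m$ with the values *before*, *here* and *after*. The value *before* is followed by *before* or *here*, and the other two values are followed by *after*. Exclude *after* at $y_1$ and *before* at $y_m$, and let *here* at $y_j$ require $\ell_j$. Joining such paths by constraints that allow all pairs expresses any CNF, and hence any Boolean relation.

For counting we use **switches**. A switch on $m$ states is a network with two $m$-valued terminals $u,v$ whose effect is exactly $v=\tau^{X_i}(u)$, for a prescribed index $i$ and transposition $\tau=(p\ q)$. In the following five constructions, a value with subscript $\varepsilon\in\{0,1\}$ is compatible only with $X_i=\varepsilon$.

**A path $u,z,v$, with $m=k-2\ge2$.** The values of $z$ are $p_0,p_1,q_0,q_1$ and the $m-2$ other states. The value $a_\varepsilon$ requires $u=a$ and $v=\tau^\varepsilon(a)$. Any other value $a$ requires $u=v=a$.

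**A triangle, with $m=k\ge4$.** The edge $uv$ requires $v\in\{u,\tau(u)\}$. The values of $z$ are $p_0,p_1,q_0,q_1$. The value $a_\varepsilon$ requires that $u=a$ or $u\notin\{p,q\}$, and that $v=\tau^\varepsilon(a)$ or $v\notin\{p,q\}$. The direct edge carries the states outside $\{p,q\}$, while $z$ controls $p$ and $q$.

**An edge $uw$ followed by a triangle $w,z,v$, with $m=2$ and $k=3$.** The values of $w$ are $p_0,p_1,q$, and those of $z$ are $p,q_0,q_1$. The edges $uw$ and $wz$ require equal letters, ignoring subscripts. The value $w=p_\varepsilon$ requires $v=\tau^\varepsilon(p)$, and $z=q_\varepsilon$ requires $v=\tau^\varepsilon(q)$. A series of these switches is a subgraph of a triangle chain.

**A kite, with $m=k=3$.** Take the preceding switch and give $u$ and $v$ a third state $c$, compatible with all values of $w$ and $z$. The additional edge $uv$ requires that $u=c$ if and only if $v=c$.

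**A square, with $m=k=3$.** The states are $p,q,c$. The variable $z$ has the values $*,t_0,t_1$. The value $*$ requires $u=q$ and $v\in\{p,q\}$. The value $t_\varepsilon$ requires $u\in\{c,p\}$ and $v\in\{c,\tau^\varepsilon(p)\}$. The variable $z'$ is defined in the same way with $p$ and $q$ exchanged. When $X_i=\varepsilon$, the two sides permit the following values of $v$:

| $u$ | through $z$ | through $z'$ | through both |
|---|---|---|---|
| $c$ | $c,\ \tau^\varepsilon(p)$ | $c,\ \tau^\varepsilon(q)$ | $c$ |
| $p$ | $c,\ \tau^\varepsilon(p)$ | $p,\ q$ | $\tau^\varepsilon(p)$ |
| $q$ | $p,\ q$ | $c,\ \tau^\varepsilon(q)$ | $\tau^\varepsilon(q)$ |

Since transpositions generate $S_m$, a bounded series of switches applies $g^{X_i}$ for any $g\in S_m$. Replacing $X_i$ by the constant 1 applies $g$ unconditionally. We can therefore execute any instruction $(i,g_0,g_1)$, as $g_0(g_0^{-1}g_1)^{X_i}$. Restricting the first and last terminals to single values tests the image of a chosen state. Applying a cycle of length 2 or 3 once for each $X_i=1$, or using (F1), we obtain:

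**Lemma 6:** Series of switches on $m$ states express $MOD_2$ with $O(n)$ hidden variables if $m\ge2$, and $MOD_3$ with $O(n)$ hidden variables if $m\ge3$. If $m\ge5$, they express every family in $NC^1$ with polynomially many hidden variables. □

### 5.2 A three-valued scheme for ladders

A ladder can carry two registers $U,V$. A **step** replaces one register by a new variable, which may be constrained with the old variable, with the other register and with visible variables. The hidden graph of $m$ steps is a minor of the ladder with $m+1$ rungs: at each step, contract the edge on the side that did not change.

We regard the six pairs $(U,V)\in\{1,2,3\}\times\{0,1\}$ as cells, with $U$ naming the row and $V$ the column. A third value $*$ of $V$ serves as temporary storage. Let $\ell$ be a visible literal or the constant true. Each of the following operations is a relation on cells, equal to the identity except as stated.

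**Copying within a row.** If $\ell$ holds, the cell $(a,c)$ may also pass to $(a,1-c)$. The first step allows $V'=V$, and also allows $V'=*$ when $V=c$. The value $*$ requires $U=a$ and requires $\ell$. The second step keeps 0 and 1 and sends $*$ to $1-c$.

**Erasing.** If $\ell$ holds, the cell $(a,c)$ has no successor. The first step is as above, except that $(U,V')=(a,c)$ is forbidden and $*$ requires that $\ell$ be false. The second step sends $*$ back to $c$.

**Copying within a column.** The cell $(a,c)$ may also pass to $(a',c)$, unconditionally. The first step forces $(a',1-c)$ into $(a',*)$, as in erasing but with $*$ always available. The second step allows $U'=U$, and also allows $U'=a'$ when $U=a$, but it forbids $(U',V')=(a',1-c)$. The third step sends $*$ back to $1-c$.

To **move** a cell within its row under a condition, we copy it and then erase the original under the same condition. We use five cells as states and keep the sixth vacant, as in a sliding-block puzzle (cf. [14]).

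**Theorem 5:** If $\mathcal G$ contains all ladders, then $NC^1\subseteq N_3(\mathcal G)$.

**Proof:** The vacant cell is $o=(1,0)$. For $a\in\{2,3\}$, put $e=(1,1)$, $f=(a,0)$ and $g=(a,1)$, and perform the following operations.

1. Copy $f$ to $o$. Erase $f$ if $X_i=1$, and erase $o$ if $X_i=0$.
2. Move $g$ to $f$ if $X_i=1$, and move $e$ to $o$ if $X_i=0$.
3. Copy $e$ to $g$, and erase $e$.
4. Move $o$ to $e$.

Both copies within a column are unconditional, as required. The states starting at $e,f,g$ occupy these cells:

| | after 1 | after 2 | after 3 | after 4 |
|---|---|---|---|---|
| $X_i=0$ | $e,f,g$ | $o,f,g$ | $o,f,g$ | $e,f,g$ |
| $X_i=1$ | $e,o,g$ | $e,o,f$ | $g,o,f$ | $g,e,f$ |

The other two states are unaffected. We have thus applied a 3-cycle exactly when $X_i=1$. The two choices of $a$ give 3-cycles sharing only $e$, and these generate $A_5$. As in section 5.1, every instruction over $A_5$ takes boundedly many steps. Fixing the first and last pairs of registers and applying (F1) completes the proof. □

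### 5.3 Trees and planar graphs

The remaining two schemes are routine and use three values.

For trees, take a formula with binary AND and OR gates and literals at the leaves, and introduce a hidden variable for each node. An OR node has the values *off*, *left* and *right*. The other nodes have the values *off* and *on*. An AND node that is on forbids *off* at both children. An OR node that selects a child forbids *off* at that child. A leaf that is on requires its literal, and the root may not be off. This expresses $NC^1$ on trees.

For planar graphs, write a relation accepted by a nondeterministic circuit as a projection of a 3-CNF. Lichtenstein's crossover construction [9] makes the variable-clause incidence graph planar, at polynomial cost and without changing the projection on the old variables. Introduce a hidden copy of each variable, and a hidden variable for each clause that selects a true literal. Link each visible variable to its copy by equality. This expresses $NP/poly$ on planar graphs.

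**Proof of Theorem 1:** Lemma 5 covers level 0. At the other levels, the clause scheme expresses every Boolean relation.

For the upper bounds, the entries below $NC^1$ follow from Theorem 3 at level 1 and from Theorem 4 at levels 2 and 3. The $NC^1$ entries follow from Lemma 5. The $NP/poly$ entries follow by guessing the hidden values.

For the converse assertions, we have switches on $k-2$ states at level 1 when $k\ge4$. At level 2 we have switches on 2 states when $k=3$ and on $k$ states when $k\ge4$. At level 3 we have switches on $k$ states for every $k\ge3$. Lemma 6 therefore covers these three rows. Theorem 5 and the two schemes above cover levels 4 and 5. □

Two-valued hidden variables cannot express $U_3$ [6], so the table gives:

**Corollary 2:** Assume $AC^0[6]\ne NC^1$. The least $k$ with $NC^1\subseteq N_k(\mathcal G)$ is 7 at level 1, is 5 at levels 2 and 3, and is 3 at levels 4 and 5. □

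## 6. Examples

Over an $s$-easy architecture, a decomposition with $h$ hidden variables gives an $s$-circuit of constant depth and size $(n+h)^{O(1)}$. Known circuit lower bounds therefore give unconditional lower bounds on $h$.

**Example 1: parity**

With four values, a path of $2n+1$ hidden variables expresses $MOD_2$. With three values, a path needs $2^{n^{\Omega(1)}}$ hidden variables, because constant-depth circuits for parity have that size [7]. The same bound holds over every architecture of level 1. Once triangle chains are allowed, $3n+1$ three-valued variables suffice.

**Example 2: counting modulo 3**

A conditional 3-cycle takes two switches, so a five-valued path of $4n+1$ hidden variables expresses $MOD_3$. Constant-depth circuits with parity gates need size $2^{n^{\Omega(1)}}$ for this relation [13]. Hence four-valued paths and three-valued triangle chains both need $2^{n^{\Omega(1)}}$ hidden variables.

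Now place one more three-valued variable on the edge $uv$ of each triangle. The result is a square chain, on which $6n+1$ hidden variables suffice.

## 7. Conclusions

For Boolean relations and every fixed $k\ge3$, we have determined, up to constant-depth reductions, what polynomially many $k$-valued hidden variables express over any minor-closed architecture containing all paths. On a path the input can only delete values, and two values are spent on making it act as a permutation. Triangles recover both values when $k\ge4$, and one of them when $k=3$, where squares or kites recover the other. Ladders and trees express all polynomial-size formulas with three values.

The usual width parameters do not detect these differences. Triangle chains, square chains and ladders all have pathwidth two, yet with three values they give $AC^0[2]$, $AC^0[6]$ and $NC^1$ respectively. In comparison with branching programs, where width five suffices for $NC^1$, a path of hidden variables needs seven values unless $AC^0[6]=NC^1$.

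The classification itself uses no unproved assumption, and its three lowest classes are known to be distinct. We do not separate $AC^0[6]$ from $NC^1$, or $NC^1$ from $NP/poly$. The results also leave aside polynomial savings in the number of hidden variables, and classes of graphs that are not closed under minors.
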